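# HOW MANY ATOMS DOES A TEST FUNCTION NEED? SHARP CONDITIONS FOR THE COMPARISON PRINCIPLE ON SPACES OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order Hamilton-Jacobi equation on $\mathscr P_2(\mathbb R^d)$, with a possibly nonconvex Hamiltonian satisfying a Lipschitz condition, is tested against Lions-differentiable functions plus finite sums of squared Wasserstein distances. The centres of these distances are taken in a family stable under homotheties and under conditioning on balls. We determine which families yield the comparison principle between weakly semicontinuous semisolutions with one-sided linear growth. It holds for all Hamiltonians of integral form if and only if the closure of the family contains every measure with at most $d+1$ atoms. In particular, smooth test functions alone do not suffice. For $d\ge2$, it holds for all Hamiltonians if and only if the family is dense. Whenever the relevant condition fails, we construct an equation having two Lipschitz solutions with the same terminal value.

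**Key words.** Wasserstein space, viscosity solutions, comparison principle, test functions, non-uniqueness

**MSC codes.** 35F21, 35R15, 49L25, 49Q22

## 1. Introduction

We study the terminal value problem

$$-\partial_t v(t,\mu)+H(\mu,D_\mu v(t,\mu))=0,\quad t\in(0,T),\qquad v(T,\cdot)=\mathfrak J, \tag{1.1}$$

on the space $\mathscr P_2=\mathscr P_2(\mathbb R^d)$ of probability measures whose second moment $\mathbf m_2$ is finite. Following [3], Aussedat and Hermosilla [2] define its viscosity solutions through the directional derivatives of the test functions

$$(t,\mu)\mapsto\psi(t)\pm\sum_{i=1}^N\alpha_iW_2^2(\mu,\nu_i),\qquad \alpha_i\ge0,\quad \nu_i\in\mathscr P_2. \tag{1.2}$$

They prove a comparison principle that requires no convexity of $H$ [2, Prop. 4.4], and derive from it the minimality of the value function of a Mayer problem. We call the measures $\nu_i$ the *centres*. Restricting them makes the viscosity inequalities easier to satisfy, so a comparison principle with fewer centres is a stronger theorem. Our purpose is to find how far this restriction can go.

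The question lies between two approaches to (1.1). The first uses all the semidifferentials of the Lions lift, or their counterparts among transport plans; see [16, 6, 8, 10]. The second keeps only smooth test functions. It succeeds for eikonal equations [19], under regularity assumptions in a weak metric [5], and for nonconvex Hamiltonians on the torus with nondegenerate idiosyncratic noise [13]. Bertucci and Lions [7] pass from smooth test functions to squared distances with the help of a diffusion term and an entropy penalization. They point out that the two approaches are not obviously equivalent in general; see also [10, §1.1]. We show that they differ for first-order equations, and we identify which squared distances must be added to the smooth functions to restore uniqueness.

### 1.1. Main contributions and standing assumptions

Let $\mathbf E=L^2(\Omega;\mathbb R^d)$, where the probability space $\Omega$ is specified in Section 2, and let $\mathcal L(X)$ be the law of $X$. The Hamiltonian $H$ will be induced by a function $\mathsf h$ of the position $X$ and the gradient $Y$.

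*Hypothesis* 1.1. The function $\mathsf h:\mathbf E\times\mathbf E\to\mathbb R$ depends only on $\mathcal L(X,Y)$, and for some $L>0$,

$$|\mathsf h(X,Y)-\mathsf h(X',Y')|\le L\|Y-Y'\|+L(1+\|Y\|)\|X-X'\|.$$

This is assumed throughout. We call $\mathsf h$ *local* if, in addition, $\mathsf h(X,Y)=\mathbb E\,h(X,Y,\mathcal L(X))$ for a continuous $h$ that is $L$-Lipschitz in its second argument. On smooth functions, this is the usual Hamiltonian $\int h(x,D_\mu v(x),\mu)\,d\mu(x)$.

We take the centres in a family $\mathcal C\subset\mathscr P_2$, with $W_2$-closure $\overline{\mathcal C}$, and we allow $\psi$ in (1.2) to be any function of $(t,\mu)$ with a $C^1$ lift. Our necessary and sufficient conditions match under the following assumption.

*Hypothesis* 1.2. The family $\mathcal C$ is nonempty, stable under the homotheties $x\mapsto sx+b$ with $s>0$, and stable under conditioning on balls of positive mass.

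Examples are the family $\mathcal C_k$ of measures supported on at most $k$ points, and the family of measures carried by some hyperplane. The choice $\mathcal C_1$ gives exactly the smooth test functions. Under Hypothesis 1.2, Theorem 6.1 states the following for the semisolutions of Definition 3.1.

- Comparison holds for every local Hamiltonian if and only if $\mathcal C_{d+1}\subset\overline{\mathcal C}$. Thus $d+1$ atoms suffice and $d$ atoms do not.
- If $d\ge2$, comparison holds for every Hamiltonian if and only if $\mathcal C$ is dense. If $d=1$, the condition is $\mathcal C_2\subset\overline{\mathcal C}$.

The counterexamples also fit the setting of [2, Prop. 4.4]. When $d\ge2$, that result therefore becomes false under any bound on the number of atoms of the centres (Corollary 6.2). Our examples are nonconvex and do not affect the control problem of [2].

The lower bound associates with a finitely supported measure $\rho$ an equation that cannot be tested without centres close to homothetic images of $\rho$. The upper bound $d+1$ is a Carathéodory reduction performed on the subgradients of a semicontinuous function. A short-range repulsive interaction makes this reduction possible.

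Section 2 collects the tools. Section 3 defines the solutions and treats dense families. The counterexamples are built in Section 4, local Hamiltonians are studied in Section 5, and Section 6 gives the characterisation.

## 2. Preliminary material

### 2.1. The Wasserstein space and its lift

As in [2], a sequence converges in the topology $\Theta$ if it converges narrowly with bounded second moments. It then converges in $W_1$. Sequences with bounded second moments have $\Theta$-convergent subsequences, and $\mathbf m_2$ and $W_2^2$ are $\Theta$-lower semicontinuous. Semicontinuity is always meant along sequences.

Let $\Omega=[0,1]^I$ with the product measure, where $I$ is uncountable. A random vector depends on countably many coordinates, so some uniform variable is independent of it. This gives the first of the following facts, and the second follows by tightness and uniform integrability.

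**(T)** Given a random vector $U$, every probability measure with first marginal $\mathcal L(U)$ is the law of $(U,Z)$ for some $Z$.

**(K)** Let $U$ be square integrable, and suppose that the law of each component of $Z_n$ converges in $W_2$. Then, along a subsequence, $\mathcal L(U,Z_n)\to\mathcal L(U,Z)$ in $W_2$ for some $Z$.

We identify a function on $\mathscr P_2$ with its lift to $\mathbf E$, and write $\sim$ for equality in law. The *maximal correlation* is

$$M(\mu,\nu):=\max_{X\sim\mu,\,Z\sim\nu}\langle X,Z\rangle=\tfrac12\big(\mathbf m_2(\mu)+\mathbf m_2(\nu)-W_2^2(\mu,\nu)\big).$$

Put $M_\nu:=M(\cdot,\nu)$. By (T), $M_\nu(X)=\max_{Z\sim\nu}\langle X,Z\rangle$, so $M_\nu$ is convex on $\mathbf E$. We denote the set of maximizers by $\mathcal O_\nu(X)$. One has

$$|M_\nu(X)-M_{\nu'}(X)|\le\|X\|\,W_2(\nu,\nu'). \tag{2.1}$$

If $\nu$ has compact support, then $M_\nu$ is $W_1$-Lipschitz. By (2.1), every $M_\nu$ is thus $\Theta$-continuous. Its directional derivative is (cf. [1, Prop. 7.3.6])

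$$DM_\nu(X)(\Xi)=\max_{Z\in\mathcal O_\nu(X)}\langle Z,\Xi\rangle. \tag{2.2}$$

Indeed, "$\ge$" is immediate, and "$\le$" follows from (K) applied to $U=(X,\Xi)$ and $Z_n\in\mathcal O_\nu(X+\Xi/n)$.

### 2.2. Subgradients

Let $F$ be defined near a point $z$ of a Hilbert space, with $F(z)$ finite. For $\theta\ge0$, write $\zeta\in\partial_\theta F(z)$ if

$$F(z+u)\ge F(z)+\langle\zeta,u\rangle-\theta\|u\|-o(\|u\|). \tag{2.3}$$

Thus $\partial_0$ is the Fréchet subdifferential. The proximal subdifferential $\partial_P$ corresponds to $\theta=0$ and a remainder $C\|u\|^2$. Supergradients are defined symmetrically.

We use the Borwein-Preiss principle [11, Thm. 1.4.2] in the following form. If $f$ is lower semicontinuous and bounded below, and $f(z)<\inf f+e$, then $f$ has a proximal subgradient of norm at most $2\sqrt e$ at a point within $2\sqrt e$ of $z$.

**Lemma 2.1.** *Let $\zeta\in\partial_\theta F(z)$. Let $F_n$ be lower semicontinuous, with $F-e_n\le F_n\le F+e_n$ on a fixed neighbourhood of $z$ and $e_n\to0$. Then there are $z_n\to z$ and $\zeta_n\in\partial_PF_n(z_n)$ such that $\limsup\|\zeta_n-\zeta\|\le\theta$.*

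*Proof.* We may assume $e_n>0$. Fix $\theta'>\theta$. On a small closed ball around $z$, independent of $n$, the point $z$ minimizes

$$F_n-\langle\zeta,\cdot\rangle+\theta'\sqrt{\|\cdot-z\|^2+e_n^2}$$

up to $(2+\theta')e_n$. The last term is smooth and $\theta'$-Lipschitz. The Borwein-Preiss principle gives the claim with $\theta'$ in place of $\theta$, and a diagonal argument concludes. ∎

**Lemma 2.2.** *Let $F$ be a function of $(t,\mu)$ and let $(q,Y)\in\partial_\theta F(t,X)$. Inequality (2.3) remains true, with the same remainder, if $Y$ is replaced by $\mathbb E[Y|X]$ or by any $\tilde Y$ with $(X,\tilde Y)\sim(X,Y)$. Moreover, if $X_n\to X$ and $g\in\mathbf E$ is a function of $X$, then for all $Y_n\in\mathbf E$,*

$$\limsup\|\mathbb E[Y_n|X_n]-g\|\le\limsup\|Y_n-g\|.$$

*Proof.* Given an increment $\Xi$, (T) provides $\Xi'$ with $(X,Y,\Xi')\sim(X,\tilde Y,\Xi)$. This proves the claim for $\tilde Y$. Taking $\tilde Y$ conditionally independent of $\Xi$ given $X$ proves it for $\mathbb E[Y|X]$. Finally, for $b$ bounded and Lipschitz,

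$$\|\mathbb E[Y_n|X_n]-g\|\le\|Y_n-b(X_n)\|+\|b(X_n)-g\|,$$

and $b(X)$ can be taken arbitrarily close to $g$. ∎

In particular, the gradient at $X$ of a differentiable function of the law is a function of $X$.

**Lemma 2.3** (Localisation). *Let $F:[0,T]\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$ be $\Theta$-lower semicontinuous, with $F\ge-C(1+\sqrt{\mathbf m_2})$. Let $(q,Y)\in\partial_PF(t,X)$ with $0<t<T$. For $\kappa$ large enough, set*

$$Z:=Y+\kappa X,\qquad\nu:=\mathcal L(Z),\qquad\chi(s,X'):=qs-\tfrac\kappa2\big(|s-t|^2+\|X'\|^2\big).$$

1. *The function $F-\chi-M_\nu$ is minimal at $(t,X)$, and $\mathcal L(X,Z)$ is the only optimal plan between its marginals.*
2. *If $\Phi_n$ are $\Theta$-continuous and $|\Phi_n-M_\nu|\le e_n(1+\sqrt{\mathbf m_2})$ with $e_n\to0$, then $F-\chi-\Phi_n$ attains its minimum at points $(t_n,X_n)\to(t,X)$.*

*Proof.* By the lower bound on $F$, the proximal inequality holds globally with constant $\kappa/2-1$ when $\kappa$ is large. It can then be written as

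$$(F-\chi)(s,X')-\langle Z,X'\rangle\ge(F-\chi)(t,X)-\langle Z,X\rangle+|s-t|^2+\|X'-X\|^2.$$

Let $\mu=\mathcal L(X)$. Taking $s=t$ and any $X'\sim\mu$ optimally coupled with $Z$ forces $X'=X$. This proves the assertion on plans. Taking $X'\sim\mu'$ optimally coupled with $Z$ gives

$$(F-\chi-M_\nu)(s,\mu')\ge(F-\chi-M_\nu)(t,\mu)+|s-t|^2+W_2^2(\mu,\mu').$$

Consequently, the set where $F-\chi-\Phi_n$ does not exceed its value at $(t,\mu)$ is bounded, and shrinks to $(t,\mu)$ for $W_2$. The minimum is attained by $\Theta$-compactness. We lift the minimizer by coupling it optimally with $X$. ∎

## 3. The Hamilton-Jacobi equation

### 3.1. Definition of viscosity solutions

Let $\mathscr T_\pm(\mathcal C)$ be the set of functions

$$\varphi(t,\mu)=\psi(t,\mu)\pm\sum_{i=1}^N\alpha_iW_2^2(\mu,\nu_i),\qquad N\ge0,\quad\alpha_i>0,\quad\nu_i\in\mathcal C,$$

where the lift of $\psi$ is $C^1$ on $(0,T)\times\mathbf E$. An element of $\mathscr T_-(\mathcal C)$ is a $C^1$ function plus $\sum2\alpha_iM_{\nu_i}$. Its directional derivative in $X$ is therefore the support function of its subdifferential. For $X\sim\mu$, we set

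$$H(\mu,D_\mu\varphi):=\begin{cases}\inf\{\mathsf h(X,Y)\mid\langle Y,\cdot\rangle\le D\varphi(t,X)\},&\varphi\in\mathscr T_-(\mathcal C),\\ \sup\{\mathsf h(X,Y)\mid\langle Y,\cdot\rangle\ge D\varphi(t,X)\},&\varphi\in\mathscr T_+(\mathcal C).\end{cases} \tag{3.1}$$

Thus the viscosity inequality is imposed on *every* semigradient of the test function, including those that split atoms.

**Definition 3.1.** A *$\mathcal C$-supersolution* is a $\Theta$-lower semicontinuous function $w:[0,T]\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$, with $w\ge-C(1+\sqrt{\mathbf m_2})$ for some $C$, such that

$$-\partial_t\varphi(t,\mu)+H(\mu,D_\mu\varphi(t,\mu))\ge0$$

whenever $\varphi\in\mathscr T_-(\mathcal C)$ and $w-\varphi$ has a finite $W_2$-local minimum at $(t,\mu)$ with $0<t<T$. A function $v$ is a *$\mathcal C$-subsolution* if $-v$ is a $\mathcal C$-supersolution for the Hamiltonian $-\mathsf h(X,-Y)$; this amounts to testing $v$ from above with $\mathscr T_+(\mathcal C)$. A *$\mathcal C$-solution* is both.

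We say that *comparison holds* for $(\mathcal C,\mathsf h)$ if every $\mathcal C$-subsolution $v$ and $\mathcal C$-supersolution $w$ with $v(T,\cdot)\le w(T,\cdot)$ satisfy $v\le w$ on $(0,T]\times\mathscr P_2$.

### 3.2. Comparison principle

Consider the following property of a supersolution $w$:

$$-q+\mathsf h(X,Y)\ge0\qquad\text{for all }t\in(0,T),\ X\in\mathbf E,\ (q,Y)\in\partial_Pw(t,X). \tag{3.2}$$

Once it is known, the doubling of variables of [12, 2] applies. We use the cutoff

$$\Lambda_R(t,X):=\big(\sqrt{1+\|X\|^2}-Lt-R\big)_+^2,\qquad\text{which satisfies}\quad-\partial_t\Lambda_R\ge L\|D\Lambda_R\|. \tag{3.3}$$

**Proposition 3.2.** *If every $\mathcal C$-supersolution satisfies (3.2), and every $\mathcal C$-subsolution satisfies the symmetric property, then comparison holds.*

*Proof.* Suppose that $v(t_0,\mu_0)>w(t_0,\mu_0)$ with $t_0>0$. For $R$ large and $\alpha>0$ small,

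$$\Gamma_n(t,s,\mu,\nu):=v(t,\mu)-w(s,\nu)-\Lambda_R(t,\mu)-\frac\alpha t-n\big(W_2^2(\mu,\nu)+|t-s|^2\big)$$

takes a value $\delta>0$ at $(t_0,t_0,\mu_0,\mu_0)$. It is $\Theta$-upper semicontinuous. On $\{\Gamma_n\ge\delta\}$, the second moments and $1/t$ are bounded uniformly in $n\ge1$. Hence $\Gamma_n$ has a maximum point $(t_n,s_n,\mu_n,\nu_n)$, and

$$\tfrac n2\big(W_2^2(\mu_n,\nu_n)+|t_n-s_n|^2\big)\le\max\Gamma_{n/2}-\max\Gamma_n\to0.$$

Since $v(T,\cdot)\le w(T,\cdot)$, semicontinuity shows that $t_n,s_n\in(0,T)$ for large $n$.

Let $(X_n,X_n')$ be an optimal coupling of $\mu_n$ and $\nu_n$, and put $Y_n=2n(X_n-X_n')$. The point $(t_n,s_n,X_n,X_n')$ remains a maximum when $W_2^2$ is replaced by $\|X-X'\|^2$. The two proximal inequalities and (3.3) yield

$$\frac\alpha{T^2}\le\mathsf h(X_n',Y_n)-\mathsf h(X_n,Y_n)\le L(1+\|Y_n\|)\|X_n-X_n'\|\to0,$$

a contradiction. ∎

The change $\mathsf h\mapsto-\mathsf h(X,-Y)$ preserves Hypothesis 1.1 and locality. It will therefore be enough to prove (3.2) for supersolutions. The next lemma reduces this to a question on subgradients. The regularization in its proof, and the argument for the convergence of gradients, follow [7, Thm. 5.1].

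**Lemma 3.3.** *Let $w$ be a $\mathcal C$-supersolution and $\nu_1,\dots,\nu_N\in\overline{\mathcal C}$. Suppose that $(q,g)\in\partial_P(w-\sum M_{\nu_i})(t,X)$, where $0<t<T$ and $g$ is a function of $X$. Then there are $Z_i\in\mathcal O_{\nu_i}(X)$ such that $-q+\mathsf h(X,g+\sum Z_i)\ge0$.*

*Proof.* Apply Lemma 2.3 to $F=w-\sum M_{\nu_i}$. Here $Z=g+\kappa X$ is a function of $X$, so $\mathcal O_\nu(X)=\{Z\}$. By (2.2), $Z$ is the only subgradient of $M_\nu$ at $X$.

Choose compactly supported $\nu^n\to\nu$, and $\nu_i^n\in\mathcal C$ with $\nu_i^n\to\nu_i$, all in $W_2$. Let

$$P_n(X'):=\inf_{X''\in\mathbf E}\Big(M_{\nu^n}(X'')+\tfrac n2\|X'-X''\|^2\Big).$$

This Moreau envelope is law invariant, convex, $C^1$ and $W_1$-Lipschitz. It satisfies $\|DP_n\|^2\le\mathbf m_2(\nu^n)$ and $|P_n-M_{\nu^n}|\le\mathbf m_2(\nu^n)/(2n)$. By Lemma 2.3 with $\Phi_n=P_n+\sum(M_{\nu_i^n}-M_{\nu_i})$, the test function $\chi+P_n+\sum M_{\nu_i^n}$ touches $w$ from below at points $(t_n,X_n)\to(t,X)$. Thus, for $Z_i^n\in\mathcal O_{\nu_i^n}(X_n)$,

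$$-q+\kappa(t_n-t)+\mathsf h\Big(X_n,\,DP_n(X_n)-\kappa X_n+\sum Z_i^n\Big)\ge0.$$

By convexity, every weak limit point of $DP_n(X_n)$ is a subgradient of $M_\nu$ at $X$, and so equals $Z$. Since $\limsup\|DP_n(X_n)\|\le\|Z\|$, the convergence is strong. We conclude by (K) with $U=(X,g)$, as optimality passes to the limit. ∎

**Theorem 3.4.** *Suppose that $\overline{\mathcal C}=\mathscr P_2$, or that $d=1$ and $\mathcal C_2\subset\overline{\mathcal C}$. Then comparison holds for every $\mathsf h$ satisfying Hypothesis 1.1.*

*Proof.* Let $\mathcal C$ be dense and $(q,Y)\in\partial_Pw(t,X)$. By Lemma 2.3, $(q,-\kappa X)\in\partial_P(w-M_\nu)(t,X)$, and every $Z'\in\mathcal O_\nu(X)$ satisfies $(X,Z'-\kappa X)\sim(X,Y)$. Lemma 3.3 gives (3.2).

If $d=1$, then $M(\mu,\nu)$ is the scalar product of the quantile functions. Hence $\mathscr T_\pm(\mathcal C)$ does not change when we add to $\mathcal C$ the measures whose quantile functions are finite sums of quantile functions of members of $\mathcal C$. The enlarged family is dense when $\mathcal C_2\subset\overline{\mathcal C}$. ∎

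## 4. An equation that requires a given centre

In this section, $\rho=\sum_{j=1}^mp_j\delta_{y_j}$ has mean zero, distinct atoms and positive weights. We assume that *either $m=2$, or the $y_j$ are not collinear*.

### 4.1. Rigidity of the maximal correlation

We need to show that a sum $\sum M_{\lambda_i}$ can approximate $M_\rho$ only if some $\lambda_i$ is nearly homothetic to $\rho$. We use a functional that is linear in $M_\lambda$.

Let $\mathbf e$ be uniform on the unit sphere, with law $de$, and fix $0<r_0<\frac12\min_{j\ne k}|y_j-y_k|$. For $Y\sim\rho$ independent of $\mathbf e$, let $\rho_0=\mathcal L(Y+r_0\mathbf e)$, and for a unit vector $e$ let $\rho_e=\mathcal L((e\cdot Y)e)$. Define

$$\Delta(\lambda):=\big[M(\rho_0,\lambda)-M(\rho,\lambda)\big]+\Big[d\int M(\rho_e,\lambda)\,de-M(\rho,\lambda)\Big].$$

The second bracket is proportional to the deficit in the classical inequality between the sliced and the usual Wasserstein distances; see [9], and [17] for its equality case. The triangle argument below is the one used for indecomposable polytopes [18, §3.2].

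**Lemma 4.1.** *One has $\Delta\ge0$ and $\Delta(\rho)=0$. If $M(\rho,\lambda_n)>0$ and $\Delta(\lambda_n)/M(\rho,\lambda_n)\to0$, then suitable homothetic images of $\lambda_n$ converge to $\rho$ in $W_1$.*

*Proof.* The pair $(Y+r_0\mathbf e,Y)$ is optimal because $Y$ is the nearest atom. The pair $((e\cdot Y)e,Y)$ is optimal because $y\mapsto(e\cdot y)e$ is the gradient of a convex function. As $d\int e\otimes e\,de=\mathrm{Id}$, we get $\Delta(\rho)=0$.

Let $(\tilde U,\tilde Z)$ be an independent copy of a pair $(U,Z)$. Exchange $Z$ and $\tilde Z$ whenever this increases the total correlation, and keep one of the two pairs at random. The marginals are unchanged, so

$$M(\mathcal L(U),\mathcal L(Z))\ge\langle U,Z\rangle+\tfrac12\mathbb E\big((U-\tilde U)\cdot(Z-\tilde Z)\big)_-, \tag{4.1}$$

where $a_-=\max(-a,0)$.

Now let $(Y,Z)$ be optimal for $(\rho,\lambda)$ and independent of $\mathbf e$, and put $z_j=\mathbb E[Z|Y=y_j]$. Apply (4.1) to $U=Y+r_0\mathbf e$, keeping only the event $Y=\tilde Y$ in the last term. By rotation invariance, the first bracket of $\Delta$ is at least a positive constant times $\mathbb E[|Z-\tilde Z|;Y=\tilde Y]$. Apply (4.1) also to $U=(e\cdot Y)e$. Jensen's inequality in both estimates gives

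$$\Delta(\lambda)\ge c_\rho\,\mathbb E\big|Z-\mathbb E[Z|Y]\big|+\tfrac d2Q(z), \tag{4.2}$$

where $c_\rho>0$ and

$$Q(z):=\sum_{j,k}p_jp_k\int\Big(\big(e\cdot(y_j-y_k)\big)\big(e\cdot(z_j-z_k)\big)\Big)_-de.$$

In particular $\Delta\ge0$.

Suppose that $Q(z)=0$. Then $z_j-z_k=s_{jk}(y_j-y_k)$ with $s_{jk}\ge0$ for all $j\ne k$. The three ratios of a nondegenerate triangle coincide. If the atoms are not collinear, two collinear edges issued from $y_j$ can both be compared with an edge from $y_j$ to an atom off their line. So all ratios at a vertex agree, and therefore all ratios agree. This is trivially true if $m=2$. If also $\sum p_jz_j=0$, we conclude that $z=sy$ for some $s\ge0$.

The functions $\Delta$ and $M(\rho,\cdot)$ are invariant under translations and homogeneous of degree one under dilations. We may thus assume that $\lambda_n$ is centred, $M(\rho,\lambda_n)=\mathbf m_2(\rho)$ and $\Delta(\lambda_n)\to0$. The associated vectors satisfy

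$$Q(z^n)\to0,\qquad\sum p_jz_j^n=0,\qquad\sum p_j\,y_j\cdot z_j^n=\mathbf m_2(\rho).$$

They are bounded, for otherwise a limit point of $z^n/|z^n|$ would be a nonzero multiple $z$ of $y$ with $\sum p_jy_j\cdot z_j=0$. Hence $z^n\to y$, and (4.2) gives $W_1(\lambda_n,\rho)\to0$. ∎

### 4.2. Two solutions

Put $R=1+\max|y_j|$ and

$$\mathbf B:=\{Y\in\mathbf E\mid\mathbb EY=0,\ |Y|\le R\text{ a.s.}\}.$$

Consider a Hamiltonian $\mathsf h=\mathsf h(Y)\ge0$ such that

$$\text{for }Y\in\mathbf B,\qquad\mathsf h(Y)=0\iff Y\sim\rho. \tag{4.3}$$

For $\varepsilon>0$, let $\mathbf S_\varepsilon=\{Y\in\mathbf B\mid\mathsf h(Y)\le\varepsilon\}$ and $\mathfrak J(X):=\sup_{Y\in\mathbf S_\varepsilon}\langle X,Y\rangle$. Define

$$V(t,X):=\sup_{Y\in\mathbf S_\varepsilon}\big[\langle X,Y\rangle-(T-t)\mathsf h(Y)\big],\qquad w(t,X):=\mathfrak J(X)-\varepsilon(T-t).$$

The first expression is a Hopf formula [4]. Both functions depend only on the law of $X$, are convex in $(t,X)$, are Lipschitz in $t$ and for $W_1$, and equal $\mathfrak J$ at time $T$. They are different, since

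$$V(t,\delta_0)=0,\qquad w(t,\delta_0)=-\varepsilon(T-t). \tag{4.4}$$

**Theorem 4.2.** *Assume (4.3), and suppose that no sequence of homothetic images of members of $\mathcal C$ converges narrowly to $\rho$. Then $V$ is a $\mathscr P_2$-solution of (1.1), and $w$ is a $\mathcal C$-solution for all small $\varepsilon$.*

*Proof.* **Step 1: the subsolution inequalities.** We use Šmulian's argument. Suppose that a supremum of affine functions has a Fréchet supergradient $\zeta$ at a point, and let $\zeta_n$ be the slopes of a maximizing sequence there. Then $\langle\zeta_n-\zeta,u\rangle\le o(\|u\|)+e_n$ with $e_n\to0$, so $\zeta_n\to\zeta$ in norm. Consequently, a supergradient $(q,Y)$ of $V$ satisfies $q=\mathsf h(Y)$, and a supergradient of $w$ satisfies $q=\varepsilon\ge\mathsf h(Y)$. Both functions are $\mathscr P_2$-subsolutions.

**Step 2: $V$ is a supersolution.** A subgradient $(q,Y)$ of $V$ at $(t,X)$, $0<t<T$, lies in the closed convex hull of the slopes. So $Y\in\mathbf B$ and $q\le\varepsilon$. If $\mathsf h(Y)<q$, then $Y\in\mathbf S_\varepsilon$, and

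$$0=V(T,0)\ge V(t,X)+q(T-t)-\langle Y,X\rangle\ge(T-t)(q-\mathsf h(Y))>0.$$

Hence $-q+\mathsf h(Y)\ge0$.

**Step 3: $w$ can fail only at a large atom.** Suppose that $w$ is not a $\mathcal C$-supersolution for a sequence $\varepsilon\to0$. We omit the dependence on $\varepsilon$. There is a test function $\varphi=\psi+\sum M_{\nu_i}$, with $\psi$ of class $C^1$ and each $\nu_i$ homothetic to a member of $\mathcal C$, that touches $w$ from below at some $(t,X)$. There is also $Y$ such that $\mathsf h(Y)<\varepsilon$ and

$$\langle Y,\Xi\rangle\le D\varphi(t,X)(\Xi)\le D\mathfrak J(X)(\Xi)\le\mathfrak J(\Xi)\qquad\forall\,\Xi\in\mathbf E. \tag{4.5}$$

So $Y$ is a subgradient of the support function $\mathfrak J$ at $X$. It follows that $Y\in\mathbf B$ and $\langle X,Y\rangle=\mathfrak J(X)$. As $\mathsf h(Y)<\varepsilon$, the set $\mathbf S_\varepsilon$ is a neighbourhood of $Y$ in the convex set $\mathbf B$. Thus $Y$ maximizes $\langle X,\cdot\rangle$ over all of $\mathbf B$. Adding to $Y$ small bounded centred variables supported in $\{|Y|\le R-\frac12\}$, we find that $X$ equals a constant $a$ on that event.

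The laws of elements of $\mathbf B$ form a $W_2$-compact set. By (4.3),

$$\omega:=\sup_{Y'\in\mathbf S_\varepsilon}W_2(\mathcal L(Y'),\rho)\to0.$$

The event $A=\{X=a\}$ therefore has probability at least $1-4\omega^2$, and $\mathcal L(Y|A)\to\rho$ in $W_2$.

**Step 4: some centre resembles $\rho$.** Let $\Xi$ vanish outside $A$ and have a centred conditional law $\sigma$ on $A$. By Lemma 2.2, $D\psi(t,X)$ is constant on $A$, so it is orthogonal to $\Xi$. An element of $\mathcal O_{\nu_i}(X)$ can be rearranged freely on $A$. Hence (2.2) gives

$$D\varphi(t,X)(\Xi)=\mathbb P(A)\sum_i\max_{Z\in\mathcal O_{\nu_i}(X)}M(\sigma,\mathcal L(Z|A)).$$

Let $\lambda_i$ be a conditional law attaining the $i$-th maximum for $\sigma=\rho$.

First take $\sigma=\rho$, with $\Xi$ optimally coupled to $Y$ on $A$. The first inequality of (4.5) yields

$$\sum_iM(\rho,\lambda_i)\ge M(\rho,\mathcal L(Y|A))=M(\rho,\rho)-o(1).$$

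Next, $\mathfrak J(\Xi)\le M(\mathcal L(\Xi),\rho)+\omega\|\Xi\|$ by (2.1), and $\mathcal L(\Xi)=\mathbb P(A)\sigma+(1-\mathbb P(A))\delta_0$. The remaining inequalities of (4.5) thus yield

$$\sum_iM(\sigma,\lambda_i)\le M(\sigma,\rho)+o(1),$$

uniformly over centred $\sigma$ supported in a fixed ball. We apply this to $\rho_0$ and to each $\rho_e$, and obtain

$$\sum_i\Delta(\lambda_i)\le\Delta(\rho)+o(1)=o(1).$$

All the numbers $\Delta(\lambda_i)$ and $M(\rho,\lambda_i)$ are nonnegative, and $M(\rho,\rho)>0$. So we can select $i=i(\varepsilon)$ with $M(\rho,\lambda_i)>0$ and $\Delta(\lambda_i)/M(\rho,\lambda_i)\to0$. By Lemma 4.1, homothetic images of $\lambda_i$ converge to $\rho$. Since $\nu_i\ge\mathbb P(A)\lambda_i$ and $\mathbb P(A)\to1$, the same images of $\nu_i$ converge narrowly to $\rho$. This contradicts the assumption on $\mathcal C$. ∎

## 5. Case of local Hamiltonians

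### 5.1. Semidiscrete problems with a unique plan

Fix $y_1,\dots,y_m\in\mathbb R^d$. The Hilbert space $\mathbf V=H^{d+3}(\mathbb R^d;\mathbb R^m)$ embeds in $C_b^2$. For $c\in\mathbf V$ and a probability vector $p$ on the *labels* $\{1,\dots,m\}$, set

$$\ell_j^c(x):=y_j\cdot x+c_j(x),\qquad N_{p,c}(X):=\max_{J\sim p}\mathbb E\,\ell_J^c(X).$$

Thus $N_{p,0}=M_\nu$ for $\nu=\sum p_j\delta_{y_j}$. We call $(p,c,X)$ *regular* if all maximizers $J$ give the same plan $\gamma=\mathcal L(X,J)$. The first assertion below is a purification argument in the manner of [14].

**Lemma 5.1.** *Let $(p,c,X)$ be regular. Outside a set of at most $m^2$ atoms of $\mathcal L(X)$, the optimal label is a function of $X$. Moreover,*

$$N_{p,c}(X+\Xi)=N_{p,c}(X)+\sup_{(X,J)\sim\gamma}\langle\nabla\ell_J^c(X),\Xi\rangle+o(\|\Xi\|). \tag{5.1}$$

*Proof.* Write $\mu=\mathcal L(X)$ and $\gamma=\sum(f_j\mu)\otimes\delta_j$. Let $j\ne k$. If $\min(f_j,f_k)\mu$ is not a multiple of a Dirac mass, it dominates two distinct nonnegative measures $\sigma,\sigma'$ of equal mass. The plans $\gamma\pm(\sigma-\sigma')\otimes(\delta_j-\delta_k)$ are then admissible, hence both optimal. This contradicts regularity and proves the first assertion.

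The inequality "$\ge$" in (5.1) is Taylor's formula. Conversely, let $\Xi_n\to0$ and let $J_n$ be optimal for $X+\Xi_n$. Then

$$N_{p,c}(X+\Xi_n)\le N_{p,c}(X)+\langle\nabla\ell_{J_n}^c(X),\Xi_n\rangle+C\|\Xi_n\|^2.$$

By (K) and regularity, $\mathcal L(X,J_n)=\sum(f_j^n\mu)\otimes\delta_j$ converges to $\gamma$. So $f_j^n\to f_j$ weakly in $L^2(\mu)$. Since $0\le f_j^n\le1$, and $f_j\in\{0,1\}$ outside finitely many atoms, the convergence also holds in $L^1(\mu)$. There are thus $J_n'$ with $(X,J_n')\sim\gamma$ and $\mathbb P(J_n'\ne J_n)\to0$. Replacing $J_n$ by $J_n'$ changes the scalar product by $o(\|\Xi_n\|)$. ∎

Fix a $\mathcal C$-supersolution $w$. A *contact* is a tuple $S=(t,X,q,g,p,c)$ such that $0<t<T$, the variable $g$ is a function of $X$, and

$$(q,g)\in\partial_0(w-N_{p,c})(t,X).$$

Its *residual* along a maximizer $J$ is

$$-q+\mathsf h\big(X,g+\nabla\ell_J^c(X)\big). \tag{5.2}$$

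If $(p,c,X)$ is regular, we call $S$ regular and denote this number by $\mathcal E(S)$. Regularity can be obtained by perturbing the cost, as in the generic uniqueness results of [15].

**Lemma 5.2.** *Let $S$ be a contact, and let $K_n$ be $W_2$-continuous functions on $\mathscr P_2$ tending uniformly to zero. There are $(t_n,X_n,q_n,g_n,c_n)\to(t,X,q,g,c)$ such that $g_n$ is a function of $X_n$, the triple $(p,c_n,X_n)$ is regular, and*

$$(q_n,g_n)\in\partial_0(w-K_n-N_{p,c_n})(t_n,X_n).$$

*Every limit point of the corresponding quantities (5.2) is a residual of $S$.*

*Proof.* The map $c'\mapsto N_{p,c'}(X')$ is Lipschitz, with a constant $C$ independent of $X'$. Therefore

$$F(t',X',c'):=w(t',X')-N_{p,c'}(X')+C\|c'-c\|$$

has the Fréchet subgradient $(q,g,0)$ at $(t,X,c)$. Apply Lemma 2.1 to

$$F_n(t',X',c'):=w(t',X')-K_n(X')-N_{p,c'}(X')+C\sqrt{\|c'-c\|^2+n^{-1}}.$$

This gives the convergent sequence. By Lemma 2.2, we may replace $g_n$ by $\mathbb E[g_n|X_n]$.

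Since $F_n$ has a subgradient at $(t_n,X_n,c_n)$, the function $c'\mapsto N_{p,c'}(X_n)$ has a supergradient at $c_n$. Each maximizer $J$ defines an affine minorant $c'\mapsto\mathbb E\,\ell_J^{c'}(X_n)$ that is exact at $c_n$, and its slope must equal that supergradient. So, for every $c'\in\mathbf V$, the number $\mathbb E\,c'_J(X_n)$ does not depend on $J$. This determines $\mathcal L(X_n,J)$. The last assertion follows from (K) with $U=(X,g)$. ∎

### 5.2. Reduction to $d+1$ atoms

**Theorem 5.3.** *If $\mathcal C_{d+1}\subset\overline{\mathcal C}$, then comparison holds for every local $\mathsf h$ satisfying Hypothesis 1.1.*

*Proof.* Suppose that a $\mathcal C$-supersolution $w$ violates (3.2). The idea is to add to the test function a small repulsion between nearby particles. If the repulsion breaks the atoms of the contact point, a bounded measure of atomicity decreases. If it does not, then $w$ has a strictly larger kink than the test function at each atom, which leaves room to redistribute the weights of the labels. We handle both cases by nearly minimizing a single functional.

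**Step 1: a regular contact with negative residual.** Apply Lemma 2.3 to $w$ and the offending subgradient $(q,Y)$, with $\Phi_n=M_{\nu_n}$ and finitely supported $\nu_n\to\nu$. Then

$$\big(q-\kappa(t_n-t),-\kappa X_n\big)\in\partial_0(w-M_{\nu_n})(t_n,X_n).$$

By (K) and the uniqueness of the limiting plan, all residuals of this contact tend to $-q+\mathsf h(X,Y)<0$, uniformly in the maximizer. Fix a large $n$, and from now on let $y_1,\dots,y_m$ be the atoms of $\nu_n$. Lemma 5.2, with zero perturbation, gives a regular contact $S_0$ with $\mathcal E(S_0)=:-4\varepsilon<0$.

**Step 2: the functional.** Tildes denote independent copies. Let $\mathrm{At}(X):=\mathbb P(X=\tilde X)$. Let $\mathcal A$ be the set of regular contacts satisfying

$$|q|+\|X\|+\|c\|+\mathbb E|g|+\mathrm{At}(X)<R,$$

where $R$ is chosen so that $S_0\in\mathcal A$. Let $B>0$ bound $|\nabla\ell_j^c|$ for all $j$ and all $\|c\|<R$. With $|p|$ the Euclidean norm, define

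$$\Psi(S):=\mathcal E(S)+\varepsilon\,\mathrm{At}(X)-\varepsilon|p|^2.$$

By locality, $\mathsf h(X,\cdot)$ is $L$-Lipschitz for the $L^1$ norm, so $\Psi$ is bounded below on $\mathcal A$. Put $r=\min(1,\varepsilon/L)$ and $\theta=\varepsilon/(1+2L)$. Choose $\eta\in(0,1)$ with $2B\sqrt{m^3\eta}<\theta$, and put $s=\min(\frac12,\frac{r\eta}{2B})$. Take $S\in\mathcal A$ with

$$\Psi(S)<\inf_{\mathcal A}\Psi+\varepsilon s^2\eta^2. \tag{5.3}$$

As $\Psi(S_0)\le-3\varepsilon$, any such contact satisfies $\mathcal E(S)<-\varepsilon$.

**Step 3: gaining room at the atoms.** We claim that $S$ can be chosen so that, in addition,

$$\begin{aligned}&(w-N_{p,c})(t+\tau,X+\Xi)-(w-N_{p,c})(t,X)\\&\qquad\ge q\tau+\langle g,\Xi\rangle+\tfrac r2\,\mathbb E\big[|\Xi-\tilde\Xi|;X=\tilde X\big]-o(|\tau|+\|\Xi\|).\end{aligned} \tag{5.4}$$

Let $k_n(x)=|x|-\frac n2|x|^2$ for $|x|\le1/n$, and $k_n(x)=1/(2n)$ otherwise. With the convention $\nabla k_n(0)=0$, the field $\nabla k_n$ is odd and bounded by one. Apply Lemma 5.2 to $S$ and $K_n(X')=\frac r2\mathbb E\,k_n(X'-\tilde X')$, and set

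$$G_n:=r\int\nabla k_n(X_n-x)\,d\mathcal L(X_n)(x),\qquad D_n:=\mathbb P\big(0<|X_n-\tilde X_n|<1/n\big).$$

The function $k_n+\frac n2|\cdot|^2$ is convex and dominates $|\cdot|$. Hence

$$K_n(X_n+\Xi)\ge K_n(X_n)+\langle G_n,\Xi\rangle+\tfrac r2\,\mathbb E\big[|\Xi-\tilde\Xi|;X_n=\tilde X_n\big]-n\|\Xi\|^2.$$

So $S_n=(t_n,X_n,q_n,g_n+G_n,p,c_n)$ is a regular contact satisfying (5.4). Since $X_n\to X$, we also have

$$\mathbb E|G_n|\le rD_n,\qquad\limsup\big(\mathrm{At}(X_n)+D_n\big)\le\mathrm{At}(X).$$

As $r\le1$, it follows that $S_n\in\mathcal A$ for large $n$. Moreover, $\mathcal E(S_n)\le\mathcal E(S)+LrD_n+o(1)$ and $Lr\le\varepsilon$, so $\limsup\Psi(S_n)\le\Psi(S)$. We replace $S$ by $S_n$ for a large $n$.

**Step 4: no atom carries $d+2$ heavy labels.** Let $\gamma=\mathcal L(X,J)$ be the plan of $S$. Call a label $j$ *heavy at $a$* if $\gamma(\{(a,j)\})\ge\eta$. Suppose that $d+2$ labels are heavy at $a$. Their gradients are affinely dependent, so some unit vector $\beta\in\mathbb R^m$ supported on these labels satisfies

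$$\sum\beta_j=0,\qquad\sum\beta_j\nabla\ell_j^c(a)=0.$$

Set $p^\pm=p\pm s\eta\beta$ and $\gamma^\pm=\gamma\pm s\eta\,\delta_a\otimes\beta$. Then $0\le\gamma^\pm\le(1+s)\gamma$. If $\gamma'$ is optimal for $(p^\pm,c,X)$, the plan $\gamma+\frac12(\gamma'-\gamma^\pm)$ is admissible for $(p,c,X)$ and at least as good as $\gamma$. It therefore equals $\gamma$. Thus $(p^\pm,c,X)$ is regular, with plan $\gamma^\pm$.

We check that $S^\pm=(t,X,q,g,p^\pm,c)$ are contacts. Let $A=\{X=a\}$. Let $\lambda$ and $\lambda^\pm$ be the conditional laws of $\nabla\ell_J^c(a)$ given $X=a$, under $\gamma$ and $\gamma^\pm$ respectively. They have the same mean. Given $\Xi$, let $\sigma$ be the law of $\Xi-\mathbb E[\Xi|A]$ conditioned on $A$. The plans agree away from $a$. By (5.1), the increment of $N_{p^\pm,c}-N_{p,c}$ from $X$ to $X+\Xi$ is therefore

$$\mathbb P(A)\big[M(\sigma,\lambda^\pm)-M(\sigma,\lambda)\big]+o(\|\Xi\|).$$

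Write $(1+s)\lambda=\lambda^\pm+s\lambda'$, with $\lambda'$ a probability measure. Mix an optimal plan for $(\sigma,\lambda^\pm)$ with the product plan $\sigma\otimes\lambda'$, whose correlation is zero. This gives $M(\sigma,\lambda^\pm)\le(1+s)M(\sigma,\lambda)$. Up to $o(\|\Xi\|)$, the increment is thus at most

$$sB\,\mathbb P(A)\int|x|\,d\sigma\le\tfrac r2\,\mathbb P(A)^2\int|x|\,d\sigma\le\tfrac r2\,\mathbb E\big[|\Xi-\tilde\Xi|;X=\tilde X\big].$$

The extra term in (5.4) absorbs it, so $S^\pm\in\mathcal A$.

Because $\mathsf h$ is local, the residual is affine in the plan. Hence

$$\tfrac12\big(\Psi(S^+)+\Psi(S^-)\big)=\Psi(S)-\varepsilon s^2\eta^2<\inf_{\mathcal A}\Psi$$

by (5.3), which is impossible.

**Step 5: one centre for each atom.** By (5.1), the variable $Y:=g+\nabla\ell_J^c(X)$ satisfies $(q,Y)\in\partial_0w(t,X)$. It is a function of $X$ outside a set $\mathsf A$ of at most $m^2$ atoms.

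At each $a\in\mathsf A$, replace the labels that are not heavy by a heavy one, or by a single label if none is heavy. This changes $Y$ by at most $2B\sqrt{m^3\eta}<\theta$ in $\mathbf E$. By Step 4, at most $d+1$ distinct values $z_{a,i}$ remain on $\{X=a\}$. Perturb them slightly so that

$$\mathbb P\big(X\ne a,\ (X-a)\cdot(z_{a,i}-z_{a,k})=0\big)=0\qquad\text{for }i\ne k. \tag{5.5}$$

By Fubini's theorem, almost every perturbation has this property. Call the resulting variable $Y'$. We can ensure $\|Y'-Y\|\le\theta$, so that $(q,Y')\in\partial_\theta w(t,X)$.

Define $Z_a=Y'$ on $\{X=a\}$. Elsewhere, let $Z_a$ be the point $z_{a,i}$ that maximizes $(X-a)\cdot z_{a,i}$. Then $\nu_a:=\mathcal L(Z_a)\in\mathcal C_{d+1}$. For $Z\sim\nu_a$, one has $(X-a)\cdot Z\le(X-a)\cdot Z_a$ almost surely. Together with (5.5), this shows that $\mathcal O_{\nu_a}(X)$ consists exactly of the rearrangements of $Z_a$ on $\{X=a\}$.

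The variable $g':=Y'-\sum_aZ_a$ is a function of $X$, and

$$\Big(X,\,g'+\sum_aZ_a'\Big)\sim(X,Y')\qquad\text{for all }Z_a'\in\mathcal O_{\nu_a}(X). \tag{5.6}$$

By Lemma 2.2, inequality (2.3) for $w$ holds for all these variables with the same remainder. Take the supremum over the $Z_a'$, and use (5.1) for each $M_{\nu_a}$. We obtain

$$(q,g')\in\partial_\theta F(t,X),\qquad F:=w-\sum_aM_{\nu_a}.$$

Lemmas 2.1 and 2.2 now give $(t_n,X_n)\to(t,X)$ and $(q_n,g_n)\in\partial_PF(t_n,X_n)$, where $g_n$ is a function of $X_n$ and

$$\limsup|q_n-q|\le\theta,\qquad\limsup\|g_n-g'\|\le\theta.$$

As $\nu_a\in\overline{\mathcal C}$, Lemma 3.3 gives $Z_a^n\in\mathcal O_{\nu_a}(X_n)$ with $-q_n+\mathsf h(X_n,g_n+\sum Z_a^n)\ge0$. Passing to the limit by (K) and (5.6), we get $-q+\mathsf h(X,Y')\ge-(1+L)\theta$. Therefore

$$\mathcal E(S)\ge-(1+2L)\theta=-\varepsilon,$$

contrary to Step 2. So (3.2) holds, and Proposition 3.2 applies. ∎

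## 6. Characterisation of the families of centres

**Theorem 6.1.** *Let $\mathcal C$ satisfy Hypothesis 1.2, and consider Hamiltonians satisfying Hypothesis 1.1.*

1. *Comparison holds for all local Hamiltonians if and only if $\mathcal C_{d+1}\subset\overline{\mathcal C}$.*
2. *If $d\ge2$, comparison holds for all Hamiltonians if and only if $\overline{\mathcal C}=\mathscr P_2$. If $d=1$, it does so if and only if $\mathcal C_2\subset\overline{\mathcal C}$.*

*When one of these conditions fails, some Hamiltonian of the corresponding class, depending only on the law of the gradient, has two distinct $\mathcal C$-solutions with the same terminal value. Both are Lipschitz in time and for $W_1$.*

*Proof.* Sufficiency is given by Theorems 5.3 and 3.4.

For necessity, let $\rho\notin\overline{\mathcal C}$ be finitely supported. Since $\overline{\mathcal C}$ is invariant under translations, we may take $\rho$ centred. No sequence in $\mathcal C$ converges narrowly to $\rho$, because conditioning it on a large ball would give a sequence in $\mathcal C$ converging in $W_2$. So $\mathcal C$ satisfies the assumption of Theorem 4.2. It remains to choose $\rho$ and $\mathsf h$.

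Measures with $d+1$ affinely independent atoms are dense in $\mathcal C_{d+1}$. If $\mathcal C_{d+1}\not\subset\overline{\mathcal C}$, take $\rho$ of this kind. Let

$$\mathsf h(Y)=\mathbb E\,h(Y),$$

where $h\ge0$ is any Lipschitz function vanishing exactly at the atoms of $\rho$. It may be chosen smooth and constant outside a compact set. Condition (4.3) follows from the uniqueness of barycentric coordinates. This proves the first statement, and the second when $d=1$.

If $d\ge2$ and $\mathcal C$ is not dense, take $\rho$ finitely supported and not carried by a line. Then

$$\mathsf h(Y)=W_2(\mathcal L(Y),\rho)$$

satisfies (4.3). ∎

The first statement applies in particular to centres carried by hyperplanes. A squared Wasserstein distance from an orthogonal projection of $\mu$ on a proper subspace, to a fixed measure on that subspace, is a test function of this kind. Adding finite sums of such projected distances to the smooth test functions therefore does not restore uniqueness.

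We finish by returning to the setting of [2]. There $H(\mu,\cdot)$ is defined on a space $\mathbb T_\mu$ of positively homogeneous Lipschitz functions of the velocity plan, normed by their supremum over plans of unit length. Its structural assumption [2, Hypothesis 4.3] is met if $H(\mu,\cdot)$ is Lipschitz uniformly in $\mu$ and

$$H\big(\mu,-aD_\mu W_2^2(\mu,\nu)\big)\le H\big(\nu,aD_\nu W_2^2(\mu,\nu)\big)\qquad\text{for }a\ge0. \tag{6.1}$$

**Corollary 6.2.** *Let $d\ge2$, and let $\mathcal C$ satisfy Hypothesis 1.2 without being dense, for instance $\mathcal C=\mathcal C_k$ for any $k$. The comparison principle [2, Prop. 4.4], between subsolutions bounded above and supersolutions bounded below, is false if the centres in (1.2) are restricted to $\mathcal C$.*

*Proof.* Take $\mathsf h$, $V$ and $w$ from the preceding proof. Identify $p\in\mathbb T_\mu$ with the function $\Xi\mapsto p(\mathcal L(X,\Xi))$, where $X\sim\mu$. Define $H(\mu,p)$ by the two formulas in (3.1) when this function is convex or concave, respectively.

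For two convex or two concave functions $p,p'$, the Hausdorff distance between their semidifferentials is $\|p-p'\|$. If $\langle Y,\cdot\rangle\le p$ and $\langle Y',\cdot\rangle\ge p'$, then $\|Y-Y'\|\le\|p-p'\|$. So $H(\mu,\cdot)$ is $L$-Lipschitz where it is defined, and McShane's formula extends it to $\mathbb T_\mu$. If $(X,Z)$ is optimal for $(\mu,\nu)$, the number $\mathsf h(2a(Z-X))$ lies between the two sides of (6.1). Thus $H$ satisfies the assumption of [2].

Since $\mathfrak J\ge M_\rho\ge0$, the $\mathcal C$-supersolution $w$ is bounded below. The function $v=V-\Lambda_1$ is $\Theta$-upper semicontinuous and bounded above, and it is a subsolution by (3.3). Both are in particular semisolutions for the test functions (1.2) with centres in $\mathcal C$. We have $v(T,\cdot)\le w(T,\cdot)$, whereas (4.4) gives $v(t,\delta_0)=0>w(t,\delta_0)$ for all $t<T$. ∎
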